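# Kochen–Specker Contradictions That Survive Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical model is strongly $k$-contextual if, however its contexts are divided into $k$ groups, some group admits no noncontextual value assignment. We ask how many groups the Kochen–Specker contradiction survives in dimension $d$. When only rays receive values, the answer is polynomial. We construct finite Kochen–Specker sets that survive every partition into $\lfloor d/12\rfloor$ groups, and show that $8d^2$ groups always suffice to remove the contradiction. The construction uses parity proofs of higher order $k$, whose existence we characterize for all $d\ge5k$. When projectors of every rank receive values, the answer for measurable assignments is exponential. Every such assignment is consistent on at most an $e^{-\Omega(d)}$ fraction of the orthonormal bases, which is optimal up to the constant in the exponent.

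**Index Terms:** contextuality, Kochen–Specker theorem, parity proofs, isoperimetry

## I. Introduction

To treat contextuality as a resource, one needs to know how much of it a system has. Teo *et al.* [1] proposed the *contextuality number*, which counts how finely the contexts must be partitioned before each part has a classical explanation, and related it to the memory of hidden Markov models. Their quantum benchmark, the GHZ model, has contextuality number 1 at every size.

We evaluate this measure on the Kochen–Specker (KS) theorem itself [2]. The familiar KS proofs are fragile, in that removing one basis removes the contradiction. Is there a set of bases such that, in every partition into $k$ parts, one part is still a KS set? If so, how large can $k$ be in dimension $d$?

Such sets exist for every $k$, and the growth rate depends sharply on whether degenerate measurements are included (Table I).

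| Measurements | Fraction of contexts one assignment can satisfy | Largest contextuality number |
|---|---|---|
| Rays (finite sets, arbitrary assignments) | at least $1/e$ | between $\lfloor d/12\rfloor$ and $8d^2$ |
| All projectors (Borel assignments) | $e^{-\Theta(d)}$ | $e^{\Theta(d)}$ |

*Table I. The two KS scenarios in dimension $d$.*

Earlier quantitative work on the KS theorem found constant-size effects. Granström [3] gave lower bounds on how much of the sphere can be KS-colored. Simmons [4] showed that, for resolutions of the identity into projectors of equal rank, fewer than half of the projectors need contextual values, and he suggested studying general commuting families. Yang [5] studies the covering number behind the contextuality number. His bounds from repeating a fixed scenario are exponential in the number of copies, and so polynomial in the dimension. We know of no earlier proof that KS sets of rays have unbounded contextuality number, and of no earlier bound on the satisfiable fraction of contexts that is exponentially small in the dimension.

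The orthogonality graph has exponential chromatic number [6], and Prakash [7] uses chromatic gaps of this kind to obtain memory separations. This does not bound the contextuality number from below, because an assignment may give the value 1 to two orthogonal rays if its group has no context containing both. The first row of Table I shows that the two quantities really differ.

Sec. II fixes the definitions. Sec. III treats rays, and Sec. IV treats projectors of all ranks. Sec. V describes what remains open. Three technical lemmas are proved in the Appendix.

## II. Background

### A. Strong $k$-contextuality

An empirical model [8] consists of a set $X$ of measurements, a cover $\mathcal M$ of $X$ by contexts, and compatible outcome distributions $e_C$ for $C\in\mathcal M$. Our outcomes are always 0 or 1. An *assignment* is a function $f:X\to\{0,1\}$. It *satisfies* $C$ if $f|_C$ lies in the support of $e_C$.

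The model is *strongly $k$-contextual* [1] if every partition of $\mathcal M$ into at most $k$ parts has a part that no single assignment satisfies. Equivalently, for any $k$ assignments, some context is satisfied by none of them. The *contextuality number* is the largest such $k$.

### B. The Kochen–Specker scenarios

We identify a ray with its rank-one projector. A *frame* is a set of mutually orthogonal rays, and a *basis* is a frame of size $d$.

In a *ray scenario*, the measurements are rays and the contexts are a chosen family of bases. Write $f(T)=\sum_{v\in T}f(v)$ for a frame $T$. Then $f$ satisfies the basis $B$ exactly when $f(B)=1$. A *KS set* is a finite family of bases that no assignment satisfies entirely.

In the *projector scenario*, the measurements are all orthogonal projectors on $\mathbb C^d$. A basis $B$ determines the context consisting of the $2^d$ sums of its rays. An assignment satisfies this context if it *selects* some $v\in B$, meaning that for every $P$ in the context,
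$$f(P)=1\iff v\le P.$$

These are the supports given by any state of full rank. Other states have smaller supports, so our lower bounds on the contextuality number hold for every state.

Logarithms are natural. The symbols $c,C,c_1,c_2,\dots$ denote positive absolute constants.

## III. Parity proofs of higher order

On any finite family of bases, give each ray the value 1 independently with probability $1/d$. Each basis is then satisfied with probability $(1-1/d)^{d-1}\ge1/e$. Counting satisfied bases can therefore never certify a contextuality number above 2, and we use an algebraic obstruction instead.

### A. Definition

A *parity proof of order $k$* is a family of an odd number of bases such that every nonempty set of at most $k$ rays lies in an even number of them. Order 1 is the usual notion. The 18 rays and 9 bases of Cabello, Estebaranz and García-Alcaine [9] form a parity proof of order 1 in $\mathbb R^4$.

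**Lemma 1 (Order $k$ defeats $k$ assignments).** *For any assignments $f_1,\dots,f_k$, a parity proof of order $k$ contains a basis $B$ with $f_j(B)$ even for every $j$.*

*Proof.* Sum $\prod_{j=1}^k(1+f_j(B))$ over the bases of the family and expand the product. The constant term contributes the number of bases, which is odd. Every other term counts the bases containing a nonempty set of at most $k$ rays, so it is even. Hence the product is odd for some $B$. ∎

### B. Proof of existence

**Theorem 1 (Divisibility is the only obstruction).** *Let $k\ge1$ and $d\ge5k$. A parity proof of order $k$ exists in $\mathbb R^d$, or in $\mathbb C^d$, if and only if $d$ is divisible by a power of 2 greater than $k$.*

The idea is to start from a single basis and repair the parities of single rays, then of pairs, and so on. This follows the construction of integral designs by Graver and Jurkat [10]. The additional difficulty here is that every block must be an orthonormal basis.

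A *$j$-chain* is a finite $\mathbb F_2$-linear combination of frames of size $j$. Let $\partial_i$ be the linear map sending a frame to the sum of its $i$-element subsets, so that $\partial_0$ counts frames modulo 2. For a $t$-chain $z$ and $i\le j\le t$,
$$\partial_i\partial_jz=\binom{t-i}{j-i}\partial_iz.\tag{1}$$
If all rays in $z$ are orthogonal to all rays in $z'$, define $zz'$ by taking unions of frames. Then
$$\partial_j(zz')=\sum_i(\partial_iz)(\partial_{j-i}z').\tag{2}$$
A parity proof of order $k$ is a $d$-chain $z$ with $\partial_0z=1$ and $\partial_1z=\dots=\partial_kz=0$.

Call a $j$-chain $y$ *null* if $\partial_iy=0$ for all $i<j$. An *octahedron* is a chain $\prod_{i=1}^j(u_i+v_i)$ built from $2j$ mutually orthogonal rays. Octahedra are null by (2). Appendix A proves a converse.

**Lemma 2 (Octahedra generate).** *If $d\ge2j+1$, every null $j$-chain in $\mathbb R^d$ is a sum of octahedra.*

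*Proof of Theorem 1.* By Lucas' theorem, the divisibility condition says that $\binom dj$ is even for $1\le j\le k$. It is necessary, since a parity proof $z$ has $0=\partial_0\partial_jz=\binom dj$ in $\mathbb F_2$.

For sufficiency we work in $\mathbb R^d$. We first show that each octahedron $\prod_{i=1}^j(u_i+v_i)$ with $1\le j\le k$ equals $\partial_jw$ for a $d$-chain $w$ with $\partial_0w=\dots=\partial_{j-1}w=0$.

Choose mutually orthogonal five-dimensional subspaces $E_i$ containing $u_i$ and $v_i$, and let $R$ be a frame spanning the orthogonal complement of their sum. Let $K_i$ and $K_i'$ be copies of the nine-basis parity proof in $E_i\cap u_i^\perp$ and $E_i\cap v_i^\perp$. The chain $w_i=u_iK_i+v_iK_i'$ satisfies
$$\partial_0w_i=0,\qquad \partial_1w_i=u_i+v_i.$$
This is the dual form of Navara and Pták's theorem on $\mathbb Z_2$-valued measures in dimension five [11]. By (2), the chain $w=Rw_1\cdots w_j$ has the required properties.

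A single basis is a parity proof of order 0. Suppose that $z$ has order $j-1$, where $1\le j\le k$. By (1) and the evenness of $\binom dj$, the chain $\partial_jz$ is null. Write it as a sum of octahedra using Lemma 2, and add the corresponding chains $w$ to $z$. The result has order $j$. ∎

### C. Bounds on the contextuality number

**Theorem 2 (Rays).** *For every $d\ge12$, there is a finite family of bases of $\mathbb R^d$ such that every partition into at most $\lfloor d/12\rfloor$ parts has a part that is a KS set. Conversely, every family of bases of $\mathbb C^d$ has contextuality number less than $8d^2$.*

For the lower bound we set aside enough dimensions to meet the divisibility condition. The upper bound is the random construction of selective families [12], applied to a net.

*Proof.* Let $k=\lfloor d/12\rfloor$, choose $a$ with $k<2^a\le2k$, and put $r=d-5\cdot2^a$. Then $2k\le r\le d-k$. Fix a basis $B_0$. For each $r$-element subset $R\subset B_0$, take a parity proof of order $k$ in $R^\perp$, and adjoin $R$ to each of its bases. Let $\mathcal M$ be the union of these families.

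Consider any assignments $f_1,\dots,f_k$. Start with $R_0=B_0$. While some $j$ has $f_j(R_0)=1$, delete from $R_0$ the ray on which $f_j$ equals 1. Each $j$ causes at most one deletion. At the end, $|R_0|\ge d-k$ and no $f_j(R_0)$ equals 1.

Choose $R\subset R_0$ of size $r$ so that $f_j(R)\ge2$ whenever $f_j(R_0)\ge2$. This is possible because $r\ge2k$. By Lemma 1, the parity proof in $R^\perp$ contains a basis $B'$ of $R^\perp$ with every $f_j(B')$ even. Then $f_j(R\cup B')\ne1$ for all $j$, so $\mathcal M$ is strongly $k$-contextual.

For the converse, take a $2/3$-net $\mathcal N$ of the unit sphere of $\mathbb C^d$. The volume bound allows $|\mathcal N|\le4^{2d}=16^d$. Color each ray by a net point within distance $2/3$ of one of its unit vectors. Orthogonal rays get different colors, since $4/3<\sqrt2$.

Define a random assignment by giving each color the value 1 independently with probability $1/d$. Any given set of $d$ colors receives exactly one 1 with probability at least $1/e$. With $8d^2$ independent assignments, the probability that they all fail on some set of $d$ colors is at most $16^{d^2}e^{-8d^2/e}<1$. ∎

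## IV. Projectors of all ranks

### A. The exponential bound

For a Borel assignment $f$ in the projector scenario, let $\omega(f)$ be the probability that it satisfies the context of a Haar-random basis.

**Theorem 3 (Exponential KS theorem).** *Every Borel assignment on the projectors of $\mathbb C^d$ has*
$$\omega(f)\le Ce^{-cd}.$$
*Some Borel assignment has $\omega(f)\ge d\,2^{1-d}$, and there are at most $16^d$ Borel assignments that together satisfy every context. Hence the contextuality number, with assignments required to be Borel, is $e^{\Theta(d)}$.*

The two constructions are simple. For a unit vector $\psi$, set $f_\psi(P)=1$ exactly when $\langle\psi|P|\psi\rangle>1/2$. This assignment selects any ray $v\in B$ with $\langle\psi|v|\psi\rangle>1/2$. Such a ray exists with probability $d\,2^{1-d}$. It also exists for every $B$ and some $\psi\in\mathcal N$, because distance at most $2/3$ gives squared overlap at least $(7/9)^2>1/2$.

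For the bound on $\omega(f)$, we pass to a statement about sets. Let $\Omega_n$ be the space of rank-$n$ projectors on $\mathbb C^{2n}$, with invariant probability measure $\mu$. Let $a_1,b_1,\dots,a_n,b_n$ be the column rays of a Haar-random unitary. For $s\in\{0,1\}^n$, put
$$P_s=\sum_{i:s_i=0}a_i+\sum_{i:s_i=1}b_i.$$
For a Borel set $G\subseteq\Omega_n$, define
$$\alpha(G)=\Pr[\,P_s\in G\text{ for all }s\text{ with }s_n=0\,].$$
Clearly $\alpha(G)\le\mu(G)$.

**Lemma 3 (Half-cubes escape).** *There is an $\varepsilon>0$ such that, for all sufficiently large $N$, every Borel set $G\subseteq\Omega_N$ with $\mu(G)\le1/2$ has $\alpha(G)\le e^{-\varepsilon^2N}$.*

*Proof of Theorem 3 from Lemma 3.* By symmetry, $f$ selects each given column with probability $\omega(f)/d$. Suppose that $d=2N$. If $f$ selects $a_N$, then all $P_s$ with $s_N=0$ lie in $f^{-1}(1)$. If it selects $b_N$, they all lie in $f^{-1}(0)$. One of these two sets has measure at most $1/2$ in $\Omega_N$, so $\omega(f)\le de^{-\varepsilon^2N}$.

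If $d=2N+1$, condition on the last column and apply the even case in its orthogonal complement. This gives $\omega(f)(d-1)/d\le(d-1)e^{-\varepsilon^2N}$. Adjusting the constants absorbs the factor $d$ and the small dimensions. ∎

A bound in terms of rank follows.

**Corollary.** *If contexts include only the projectors of rank at most $r\le d$, then every Borel assignment satisfies at most a $Ce^{-cr}$ fraction of them.*

*Proof.* Divide the columns into blocks with sizes between $\lfloor r/2\rfloor$ and $r$, and condition on the projectors onto the blocks. The context can be satisfied only if exactly one block projector has value 1. The basis inside that block is still Haar-random, so Theorem 3 applies there. ∎

### B. Entropy and boundary estimates

Fix $n\ge2$ and a Borel set $G\subseteq\Omega_n$ with $0<\mu(G)<1$. Write
$$\gamma=\mu(G),\quad \beta=\min(\gamma,1-\gamma),\quad J=\log(1/\beta),\quad \sigma=\beta\sqrt{J/n}.$$
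Let $x=(a_1,b_1)$, $P=P_{00\cdots0}$ and $P'=P_{10\cdots0}$. Thus $P'$ comes from $P$ by exchanging a random ray of $P$ for a random ray of $1-P$. Define
$$h(P)=\Pr[\,1_G(P')\ne1_G(P)\mid P\,].$$
The next two lemmas are proved in Appendices B and C.

**Lemma 4 (One pair carries little information).** *Suppose an event has probability $p>0$ and is invariant under permuting the first $n-1$ pairs $(a_i,b_i)$. Then the law of $x$ given the event has relative entropy at most $4\log(1/p)/n$ with respect to the unconditional law.*

**Lemma 5 (Sets have large boundaries).** *If $J\le n$, then $\mu\{h\ge c_1\}\ge c_1\sigma$, for a constant $c_1\le1$.*

Lemma 5 is the source of the conflict. On a satisfied context, $s\mapsto f(P_s)$ depends on one coordinate, so a random exchange changes it with probability $1/n$. On the whole of $\Omega_n$, a balanced function must change with probability at least of order $1/\sqrt n$. The rest of the proof turns this discrepancy into an exponential bound.

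For $x=(a,b)$, let $G_x$ be the set of rank-$(n-1)$ projectors $Q$ on $\{a,b\}^\perp$ such that both $Q+a$ and $Q+b$ lie in $G$. We regard $G_x$ as a subset of $\Omega_{n-1}$. Put
$$\gamma(x)=\Pr[P\in G\mid x],\qquad \iota(x)=\Pr[P\in G,\ P'\notin G\mid x].$$
Given $x$, the remaining columns form a Haar-random basis of $\{a,b\}^\perp$. Therefore
$$\mathbb E\,\alpha(G_x)=\alpha(G),\qquad \mathbb E\,\gamma(x)=\gamma,\qquad \mu(G_x)=\gamma(x)-\iota(x).\tag{3}$$

**Lemma 6 (Many pairs cross the boundary).** *There are positive constants $c_2,\eta_0,n_0$ such that, if $n\ge n_0$ and $J\le\eta_0^2n$, the set $H=\{x:\iota(x)\ge c_2\sigma\}$ has probability at least $c_2$.*

*Proof.* Take $c_2=c_1^2/8$ and suppose that $\Pr[H]<c_2$. Let $H'$ consist of the pairs in $H$ and their reversals, so that $\Pr[H']\le c_1/4$. Let $\Gamma=\{h\ge c_1\}$.

By Lemmas 4 and 5, conditioning on $P\in\Gamma$ gives $x$ a law with relative entropy at most
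$$\frac4n\log\frac1{c_1\sigma}\le4\eta_0^2+O\!\left(\frac{\log n}n\right).$$
For suitable $\eta_0$ and $n_0$, Pinsker's inequality then gives $\Pr[x\in H'\mid P\in\Gamma]\le c_1/2$. Hence
$$\Pr[\,1_G(P)\ne1_G(P'),\ x\notin H'\,]\ge\mu(\Gamma)\,(c_1-c_1/2)\ge4c_2\sigma.$$
But given $x=(a,b)\notin H'$, the probability that $1_G(P)\ne1_G(P')$ is $\iota(a,b)+\iota(b,a)<2c_2\sigma$. This is a contradiction. ∎

### C. Proof of the half-cube bound

We now remove one pair at a time, in the spirit of the density increment of Frankl and Rödl [13]. By (3), this preserves $\alpha$ on average while shrinking $\mu$. Since $\alpha\le\mu$, the process cannot continue for long unless $\alpha$ was very small at the start.

Let $\zeta(t)$ be the number that a standard Gaussian exceeds with probability $t$. Then $\zeta'=-1/I$, where $I(t)=(2\pi)^{-1/2}e^{-\zeta(t)^2/2}$ is the Gaussian isoperimetric function. We use two standard facts: $I$ is concave, and $I(\gamma)/(\beta\sqrt J)$ lies between two positive constants. Concavity and nonnegativity on $[0,1]$ imply
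$$|I(t)/I(\gamma)-1|\le|t-\gamma|/\beta\qquad\text{for }|t-\gamma|\le\beta.\tag{4}$$
For a parameter $\Lambda>0$, define the potential
$$\Psi(G)=\log\alpha(G)+\Lambda\,\zeta(\mu(G)).$$

**Lemma 7 (The potential can be increased).** *There are positive constants $c_3,\eta_1$ with the following property. Let $0<\eta\le\eta_1$, $n\ge n_0$ and $\eta\sqrt n/3\le\Lambda\le\eta\sqrt n$. If $\alpha(G)$ and $\beta$ are both at least $e^{-\eta^2n}$, then some $x$ has $\alpha(G_x)>0$, $\mu(G_x)<1$ and*
$$\Psi(G_x)\ge\Psi(G)+c_3\eta.$$

*Proof.* We take $\eta_1\le\eta_0$. Put $\delta=\sigma/\beta=\sqrt{J/n}\le\eta$, and define
$$Y_1=\frac1\eta\left(\frac{\alpha(G_x)}{\alpha(G)}-1\right),\qquad Y_2=\frac{\gamma-\gamma(x)}\sigma.$$
Both have mean zero by (3).

Given the event defining $\alpha(G)$, the pair $x$ has density $1+\eta Y_1$. Given the less likely of the events $P\in G$ and $P\notin G$, it has density $1-\delta Y_2$ or $1+\delta Y_2$, respectively. Lemma 4 bounds the two relative entropies by $4\eta^2$ and $4\delta^2$. Since $(1+t)\log(1+t)-t\ge\frac13\min(t^2,|t|)$ for $t\ge-1$, and $\delta\le\eta$, we get
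$$\mathbb E\min(Y_i^2,|Y_i|/\eta)\le12\qquad(i=1,2).$$
Let $Y=\max(|Y_1|,|Y_2|)$. For $1\le M\le1/\eta$, it follows that
$$\mathbb E[\,Y1_{Y>M}\,]\le24/M.\tag{5}$$

The number $\theta=\Lambda\sigma/(\eta I(\gamma))$ lies between two positive absolute constants. With $H$ as in Lemma 6, set
$$W=Y_1+\theta\,(Y_2+c_21_H).$$
Then $\mathbb EW\ge\theta c_2^2\ge4c_3$ for a suitable constant $c_3$. Also $|W|\le CY$ wherever $Y\ge1$. By (5), we can fix an absolute constant $M$ such that $\mathbb E[W1_{Y\le M}]\ge2c_3$ whenever $\eta\le1/M$. Choose $x$ with $Y\le M$ and $W\ge2c_3$.

Require $\eta_1\le1/(2M+2)$. For this $x$,
$$\log\alpha(G_x)-\log\alpha(G)\ge\eta Y_1-M^2\eta^2.$$
By (3), $\mu(G_x)\le\gamma':=\gamma-\sigma(Y_2+c_21_H)$. Moreover $|\gamma'-\gamma|\le(M+1)\eta\beta\le\beta/2$, so $0<\gamma'<1$. As $\zeta$ is decreasing, (4) gives
$$\Lambda\big(\zeta(\mu(G_x))-\zeta(\gamma)\big)\ge\Lambda\int_{\gamma'}^{\gamma}\frac{dt}{I(t)}\ge\eta\theta\,(Y_2+c_21_H)-CM^2\eta^2.$$
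Adding the two estimates, $\Psi$ increases by at least $\eta W-(C+1)M^2\eta^2$. This is at least $c_3\eta$ if $\eta_1$ is small enough. ∎

*Proof of Lemma 3.* Fix $0<\varepsilon<\min(c_3,\eta_1/3)$. Put $\eta=3\varepsilon$ and $\Lambda=\varepsilon\sqrt N$, and assume that $N\ge2n_0$ and $\Lambda\ge1$.

Consider any set $G\subseteq\Omega_n$ with $N/2\le n\le N$ and finite potential $\Psi(G)\ge-\Lambda^2$. Write $\zeta=\zeta(\mu(G))$. The Gaussian tail bound gives $\log\alpha(G)\le\log\mu(G)\le-\max(\zeta,0)^2/2$. Consequently
$$-\Lambda\le\zeta\le3\Lambda,\qquad \Psi(G)\le\Lambda^2/2.\tag{6}$$
The second inequality holds for sets of finite potential in any dimension. From the first we obtain $\mu(G)\ge\alpha(G)\ge e^{-4\Lambda^2}$. We also obtain $1-\mu(G)\ge e^{-4\Lambda^2}$, because a standard Gaussian exceeds $\Lambda\ge1$ with at least this probability. Since $4\Lambda^2\le\eta^2n$ and $\eta\sqrt n/3\le\Lambda\le\eta\sqrt n$, Lemma 7 applies to every such set.

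Now suppose that $G\subseteq\Omega_N$ has $\mu(G)\le1/2$ and $\alpha(G)>e^{-\varepsilon^2N}$. Then $\Psi(G)\ge-\Lambda^2$, so we can apply Lemma 7 successively $\lceil N/2\rceil$ times. The potential increases by at least $\frac32c_3\varepsilon N$. By (6), it can increase by at most $\frac32\Lambda^2=\frac32\varepsilon^2N$. This contradicts $\varepsilon<c_3$. ∎

## V. Discussion

The two usual forms of the KS theorem, one for rays and one for all projectors, both say that no single assignment satisfies every context. Strong $k$-contextuality separates them. Polynomially many assignments cover all bases in the first form, while exponentially many measurable assignments are needed in the second.

Parity proofs also complement the heuristics of [1], which bound the contextuality number from above. For fixed $k$, deciding whether a finite family of bases contains a parity proof of order $k$ means solving a linear system over $\mathbb F_2$ of polynomial size. A solution certifies a lower bound.

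Two gaps remain. For rays, we have not determined the exponent between $d$ and $d^2$. For projectors, Theorem 3 concerns the continuum of all contexts and assumes measurability. This includes every assignment that reads a finite-precision description of a projector, but it does not produce a finite set of projectors with contextuality number $e^{\Omega(d)}$. We do not know whether such a set exists.

## Appendix

### A. Null chains as sums of octahedra

*Proof of Lemma 2.* For $j=0$ the claim is trivial, with the empty product counted as an octahedron. We will use the following observation. If $z$ is null and $Sz_S$ is the sum of the frames of $z$ that contain a frame $S$, then $z_S$ is null. Indeed, the coefficient of a frame $T$ in $\partial_{|T|}z_S$ is that of $S\cup T$ in $\partial_{|S|+|T|}z$, for $T$ orthogonal to $S$.

*Chains inside one frame.* We first recall the classical case [10]: a null $j$-chain $z$ whose rays lie in a fixed frame $R$ is a sum of octahedra in $R$. We induct on $j$, and then on $|R|$.

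Suppose that $|R|<2j$. The coefficient of a frame $T$ in $z$ is the parity of the number of frames of $z$ that avoid $R\setminus T$. Since $|R\setminus T|<j$, inclusion–exclusion and nullity show that this is zero. So $z=0$.

Suppose that $|R|\ge2j$, and pick $v\in R$. By induction, $z_{\{v\}}$ is a sum of octahedra $O$ in $R\setminus\{v\}$. Each uses $2j-2$ rays, so it misses some $u_O\in R\setminus\{v\}$. The chain $z+\sum_O(v+u_O)O$ is null and avoids $v$, and the induction on $|R|$ applies.

*General chains.* We remove unwanted rays by a link argument of the kind used for complexes of orthonormal frames [14]. Given a subspace $E$ and a frame $R$ orthogonal to it, call a ray *$(E,R)$-admissible* if it lies in $E$ or belongs to $R$. We prove the following statement, whose case $R=\varnothing$ is the lemma.

> If $\dim E+|R|\ge2j+1$, every null $j$-chain on admissible rays is a sum of octahedra on admissible rays.

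We induct on $j$, and then on $\dim E$. The case $E=0$ was just proved. Otherwise fix a ray $e$ in $E$. Call a ray in $E$ *bad* if it is neither equal nor orthogonal to $e$. Let $b$ be the largest number of bad rays in a frame of $z$. If $b=0$, all rays of $z$ are $(E\cap e^\perp,R\cup\{e\})$-admissible, and the induction on $\dim E$ applies.

If $b\ge1$, let $S$ be a set of $b$ bad rays occurring together in a frame of $z$. The rays of $z_S$ are orthogonal to $S$, so none equals $e$. By maximality of $b$, none is bad. They are therefore $(E',R)$-admissible, where $E'=E\cap e^\perp\cap S^\perp$. We have
$$\dim E'+|R|\ge2j-b\ge2(j-b)+1.$$
By induction on $j$, the null chain $z_S$ is a sum of $(E',R)$-admissible octahedra $O$.

Each $O$ uses $2(j-b)$ mutually orthogonal rays. Since $\dim E'+|R|\ge2j-b$, these extend to a larger frame by $b$ further $(E',R)$-admissible rays $u_1,\dots,u_b$. Writing $S=\{v_1,\dots,v_b\}$, the chain
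$$O\prod_{i=1}^b(v_i+u_i)$$
is an octahedron on $(E,R)$-admissible rays. It equals $SO$ plus frames with fewer than $b$ bad rays.

Adding these octahedra to $z$ preserves nullity, removes every frame containing $S$, and creates no frame with $b$ or more bad rays. After treating the finitely many choices of $S$, we have lowered $b$. Repeating this brings us to $b=0$. ∎

### B. Entropy of a pair of columns

*Proof of Lemma 4.* We use the heat-flow argument of Carlen, Lieb and Loss [15], in the form developed for groups in [16].

Give $U(2n)$ the Hilbert–Schmidt metric. Its Lie algebra has the orthonormal basis consisting of $iE_{jj}$, $(E_{jl}-E_{lj})/\sqrt2$ and $i(E_{jl}+E_{lj})/\sqrt2$, for $j<l$. Each basis element $A$ acts on functions by differentiating right multiplication, and $\Delta=\sum_AA^2$. A bounded probability density $\phi$ satisfies
$$\operatorname{Ent}\phi:=\int\phi\log\phi=\int_0^\infty\sum_AF_A(e^{t\Delta}\phi)\,dt,\qquad F_A(\phi)=\int\frac{(A\phi)^2}\phi.$$

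Let $\mathsf U_i\cong U(2n-2)$ be the subgroup that fixes the $i$th pair of columns. The marginal density $\phi_i$ of that pair is the average of the right translates of $\phi$ by $\mathsf U_i$. This averaging commutes with $e^{t\Delta}$.

Each $A$ is either tangent or orthogonal to $\mathsf U_i$, and the tangent ones annihilate $\phi_i$. The sum of $F_A$ over the orthogonal ones is a convex functional, invariant under right translation by $\mathsf U_i$. Thus, for smooth positive $\phi$,
$$\sum_AF_A(\phi_i)\le\sum_{A\perp\mathsf U_i}F_A(\phi).$$
Each $A$ is orthogonal to $\mathsf U_i$ for at most two values of $i$. Summing over $i$ and integrating along the heat flow gives $\sum_i\operatorname{Ent}\phi_i\le2\operatorname{Ent}\phi$.

Take $\phi$ to be the normalized indicator of the event, so that $\operatorname{Ent}\phi=\log(1/p)$. The first $n-1$ marginals have equal entropy. Each therefore has entropy at most $2\log(1/p)/(n-1)\le4\log(1/p)/n$. ∎

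### C. Boundaries in the Grassmannian

We use two published results.

* **Schur log-concavity** [17, Theorem 4]. For a partition $\nu$ and $j\ge1$, the symmetric function $s_{\nu/(j)}^2-s_{\nu/(j-1)}s_{\nu/(j+1)}$ is a nonnegative combination of Schur functions.
* **Hypercontractivity.** In the Hilbert–Schmidt metric, $SU(2n)$ has Ricci curvature $n$ [18, App. F]. The Bakry–Émery criterion and Gross's theorem [19, Ch. 5] then give $\|e^{t\Delta}g\|_2\le\|g\|_{1+e^{-2nt}}$, where $\Delta$ is now the Laplacian of $SU(2n)$.

Step 2 below adapts the rotation argument that Kindler, Kirshner and O'Donnell [20] used in Gaussian space.

*Proof of Lemma 5.* Replacing $G$ by its complement does not change $h$, so assume that $\mu(G)=\beta$. Put $g=1_G$ and $d=2n$.

Since $\Omega_n$ is a compact symmetric space, $L^2(\Omega_n)$ is a sum of pairwise inequivalent irreducible representations $\lambda$ of $U(d)$. Let $w_\lambda$ be the squared norm of the component of $g$ in $\lambda$. Then $\sum w_\lambda=\beta$.

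For a ray $u$, the unitary $e^{itu}$ acts on $\lambda$ with eigenvalues $e^{itm}$, where $m\in\mathbb Z$. Choose $m$ at random according to multiplicity. Its law does not depend on $u$, and its mean is zero because scalar matrices act trivially. Define
$$q_\lambda=\Pr[m\text{ is odd}],\qquad v_\lambda=\mathbb Em^2,\qquad \mathcal E=\sum_\lambda w_\lambda q_\lambda.$$

*Step 1: parity controls variance.* We claim that
$$\min(1,v_\lambda)\le20q_\lambda.\tag{7}$$
Up to a power of the determinant, the character of $\lambda$ is a Schur polynomial $s_\nu$. So, up to a shift of the index, the probabilities of the values of $m$ are proportional to $s_{\nu/(j)}(1^{d-1})$. These numbers are positive exactly for $\nu_d\le j\le\nu_1$, and they are log-concave by [17].

The alternating sum of a nonnegative unimodal sequence is at most its largest term in absolute value. Hence the mode $m_0$ has probability at least $1-2q_\lambda$. We may assume that $q_\lambda\le1/20$. Then $m_0$ has probability at least $0.9$ and is even, so its two neighbors have probability at most $q_\lambda$. By log-concavity, $\Pr[m=m_0\pm t]\le q_\lambda18^{1-t}$ for each sign and each $t\ge1$. Therefore
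$$v_\lambda\le\mathbb E(m-m_0)^2\le2q_\lambda\sum_{t\ge1}t^218^{1-t}\le3q_\lambda,$$
which proves (7).

*Step 2: subadditivity.* We claim that, for every integer $L\ge1$,
$$\sum_\lambda w_\lambda\min(1,L^2q_\lambda)\le120L\,\mathcal E.\tag{8}$$
For a unitary $V$, let $\ell(V)=\mu(G\,\triangle\,VGV^{-1})$. Then $\ell(VV')\le\ell(V)+\ell(V')$. Because $g$ takes only the values 0 and 1, we also have $\ell(V)=\|g-V\cdot g\|_2^2$.

Let $r=e^{i\pi\xi u/L}$, where $u$ is a uniform ray and, independently, $\xi$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The law of $r$ is invariant under conjugation. By Schur's lemma, the average action of $r$ on $\lambda$ is the scalar
$$\rho_\lambda=\tfrac12+\tfrac12\mathbb E\cos(\pi m/L)\ge\max\left(0,\ 1-\frac{\pi^2v_\lambda}{4L^2}\right).$$
Similarly, the average action of $r^L$ is $1-q_\lambda$.

Take independent copies $r_1,\dots,r_{L^2}$ of $r$, and put $V_j=r_1^j\cdots r_{L^2}^j$. Then
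$$V_{j+1}V_j^{-1}=\prod_{i=1}^{L^2}t_ir_it_i^{-1},\qquad t_i=r_1^j\cdots r_{i-1}^j.$$
Given $r_1,\dots,r_{i-1}$, the $i$th factor has the law of $r$. So each $V_{j+1}V_j^{-1}$ has the law of $V_1$, and subadditivity gives $\mathbb E\ell(V_L)\le L\,\mathbb E\ell(V_1)$. In terms of the components of $g$, this reads
$$\sum_\lambda w_\lambda\big(1-(1-q_\lambda)^{L^2}\big)\le L\sum_\lambda w_\lambda\big(1-\rho_\lambda^{L^2}\big).$$
On the left, $1-(1-q_\lambda)^{L^2}\ge\frac12\min(1,L^2q_\lambda)$. On the right, $1-\rho_\lambda^{L^2}\le3\min(1,v_\lambda)\le60q_\lambda$ by (7). This proves (8).

Taking $L=240$ in (8) shows that the terms with $q_\lambda\le240^{-2}$ contribute at most half of $\mathcal E$. Hence
$$\sum_\lambda w_\lambda q_\lambda^2\ge c\,\mathcal E.\tag{9}$$

*Step 3: the size of $\mathcal E$.* The operator $-\Delta$ acts on $\lambda$ by the scalar $\kappa_\lambda=d(d+1)v_\lambda$. To see this, note that the mean squared eigenvalue with which a traceless Hermitian matrix acts on $\lambda$ is an invariant quadratic form. It therefore equals $\kappa_\lambda/(d^2-1)$ times the squared Hilbert–Schmidt norm. The traceless part of $u$ has squared norm $1-1/d$.

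Lift $g$ to $SU(d)$ and apply hypercontractivity with $t=1/(2nJ)$. Since $J\ge\log2$,
$$\sum_\lambda w_\lambda e^{-\kappa_\lambda/(nJ)}\le\beta^{2/(1+e^{-1/J})}=\beta e^{-J\tanh(1/(2J))}\le\beta e^{-2/5}.$$
So the components with $\kappa_\lambda\le nJ/5$ have total weight at most $\beta e^{-1/5}\le5\beta/6$. All other components have $v_\lambda\ge J/(30n)$, and thus $q_\lambda\ge J/(600n)$ by (7) and $J\le n$. Taking $L=\lceil\sqrt{600n/J}\,\rceil$ in (8) gives $\beta/6\le120L\mathcal E$. Therefore
$$\mathcal E\ge c\,\sigma.\tag{10}$$

*Step 4: from reflections to exchanges.* The operator $T\phi(P)=\mathbb E[\phi(P')\mid P]$ is self-adjoint and commutes with $U(d)$. It therefore acts on $\lambda$ by a real scalar $1-\tau_\lambda$. We claim that
$$q_\lambda/2\le\tau_\lambda\le16q_\lambda.\tag{11}$$

Fix a unit vector $\phi$ in $\lambda$. For $y\in[0,1]$, let
$$D_y=\mathbb E\,|\phi(Q+a)-\phi(Q+b)|^2.$$
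The average is over the single unitary orbit of triples in which $Q$ has rank $n-1$ and $a,b$ are rays orthogonal to $Q$ with overlap $|\langle a|b\rangle|=y$. In particular, $D_0=2\tau_\lambda$.

The kernel of $Q$ has dimension at least 3. Inside it, any two rays have a common orthogonal ray. Also, for $y\le1/\sqrt2$, any two orthogonal rays admit a third ray with overlap $y$ with both. Rotating these configurations at random and using the triangle inequality gives
$$D_y\le4D_0\quad\text{for all }y,\qquad D_0\le4D_y\quad\text{for }y\le1/\sqrt2.$$

Now conjugate $P$ by the reflection $1-2u$, where $u$ is an independent uniform ray. The reflection fixes the part of $P$ orthogonal to $u$. It moves the remaining ray of $P$ to a ray whose overlap with it is $y=|1-2\operatorname{tr}(Pu)|$. Its average action on $\lambda$ is $1-2q_\lambda$, so $\mathbb ED_y=4q_\lambda$.

The variable $\operatorname{tr}(Pu)$ has the $\mathrm{Beta}(n,n)$ law. Hence $\mathbb Ey^2=1/(2n+1)$, and $y\le1/\sqrt2$ with probability at least $1/2$. Thus $D_0/8\le4q_\lambda\le4D_0$, which is (11).

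Finally, $h=|g-Tg|$, so
$$\mathbb Eh=2\sum_\lambda w_\lambda\tau_\lambda,\qquad \mathbb Eh^2=\sum_\lambda w_\lambda\tau_\lambda^2.$$
By (9)–(11), $\mathbb Eh\ge c\sigma$ and $\mathbb Eh^2\ge2c'\,\mathbb Eh$ for an absolute constant $c'>0$. Since $h^2\le c'h+1_{h\ge c'}$, we conclude that $\mu\{h\ge c'\}\ge c'c\,\sigma$. Take $c_1=\min(1,c',c'c)$. ∎
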